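# Gaussian Kernels from Relative Distances: the Exact Range of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Canberra distance belongs to the family of *relative distances* $\|x-y\|/(\|x\|^p+\|y\|^p)^{q/p}$, where $q>0$ and $0<p\le\infty$. We determine which of them can replace the Euclidean distance in the Gaussian kernel, so that the kernel is positive semi-definite (p.s.d.) for every bandwidth. On the positive numbers this is possible exactly when $q\le1$ and $p\ge\max\{1/2,1-q\}$. On the real line, and on every non-zero real Hilbert space, it is possible exactly when $q\le 1$ and $\max\{2/3,1-q\}\le p\le2$. As a consequence, the Canberra kernels of Belanche, Vázquez and Vázquez extend to a two-parameter family, and from the first power of the distance to the second, which is the largest admissible one.

## 1 Introduction

Kernel methods such as the Support Vector Machine compare observations through a p.s.d. similarity. When relative errors matter more than absolute ones, it is natural to build the similarity from a distance that divides the difference of two observations by their size. Belanche et al. (2007) did this for the Canberra distance $d(x,y)=|x-y|/(x+y)$ between positive numbers. They proved that $1-d$ is p.s.d. (their Theorem 2). They deduced that $\exp(-\sum_j d(x_j,y_j)/\sigma_j)$ is p.s.d., and likewise for the Maximum and truncated Euclidean distances (their Theorem 4).

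The Gaussian (RBF) kernel, however, involves the *square* of a distance. Requiring $\exp(-d^2/\sigma)$ to be p.s.d. for all $\sigma>0$ is a stronger condition, equivalent to an isometric embedding of $d$ in a Hilbert space. Which normalizations have this property, and which keep it for signed numbers and vectors?

We answer both questions when the normalization is a positive power of a power mean of positive order. The members of this family that are metrics were found by Hästö (2002). As far as we know, the embedding property was available only in the special cases recalled below.

Section 2 introduces the family and reviews earlier work, and Section 3 explains the meaning of its parameters. The two classifications are proved in Sections 4 and 5. Section 6 derives kernels for real vectors, including sharp forms of the results of Belanche et al.

## 2 Kernels and relative distances

Throughout, $q>0$ and $0<p\le\infty$. Put $\mathbb R^+=(0,\infty)$, $m_p(r,s)=(r^p+s^p)^{1/p}$ and $m_\infty(r,s)=\max(r,s)$. For $x,y$ in a real Hilbert space, the *relative distance* is

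$$d_{p,q}(x,y)=\frac{\|x-y\|}{m_p(\|x\|,\|y\|)^q},\qquad d_{p,q}(0,0)=0. \tag{1}$$

It covers three of the four distances on $\mathbb R^+$ listed by Belanche et al. (2007): $d_{1,1}$ is the Canberra distance, $d_{\infty,1}$ is the Maximum distance, and $d_{1,1/2}^2$ is the squared $\chi^2$ distance. The case $q=1$ was introduced by Li (1998). Hästö (2002) proved that (1) is a metric on $\mathbb R^n$ if and only if

$$q\le1,\qquad p\ge\max\{1-q,(2-q)/3\}. \tag{2}$$

A symmetric real kernel $N$ is *conditionally negative definite* (c.n.d.) if $\sum_{i,j}c_ic_jN(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. An even function $\phi$ on $\mathbb R$ is called p.s.d. if the kernel $\phi(u-v)$ is. Sums, products and pointwise limits of p.s.d. kernels are p.s.d. We also use the following classical facts. For the first two, see Schoenberg (1938) and Berg et al. (1984, Ch. 3). The third is Theorem 7.1.1 in Lukacs (1970).

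- **(F1)** $N$ is c.n.d. if and only if $e^{-N/\sigma}$ is p.s.d. for all $\sigma>0$.
- **(F2)** A kernel $N$ with zero diagonal is c.n.d. if and only if $N(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a Hilbert space. In that case $N^\beta$ is c.n.d. for $0<\beta\le1$.
- **(F3)** If a p.s.d. function $\phi(h)=\int e^{i\omega h}d\mu(\omega)$ extends holomorphically to the strip $|\operatorname{Im}h|<L$, then $\phi(iy)=\int e^{-\omega y}d\mu(\omega)$ for $|y|<L$.

Some cases in which $d_{p,q}^2$ is c.n.d. are already known. On $\mathbb R^+$, the case $p=q=1$ is elementary, since $1-d_{1,1}^2=4xy/(x+y)^2$ is a rescaled squared Cauchy kernel. The $\chi^2$ and Hellinger cases, $(p,q)=(1,1/2)$ and $(1/2,1/2)$, belong to the theory of homogeneous Hilbertian metrics (Fuglede (2005), Hein and Bousquet (2005)).

The segment $q=1$, $1\le p\le2$ on $\mathbb R$ follows from work on bifractional Brownian motion. The kernel $m_p(|x|,|y|)^2-(x-y)^2$ is p.s.d. for these $p$ (Houdré and Villa (2003), Bardina and Es-Sebaiy (2011)), and division by $m_p^2$ preserves this. That argument stops there, because the kernel is not p.s.d. for any other finite $p$, even on $\mathbb R^+$ (Lifshits and Volkova (2015)).

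Bhatia and Sano (2009) proved that the Kwong kernel $(x^r+y^r)/(x+y)$ is c.n.d. on $\mathbb R^+$ for $1\le r\le3$. This is the case $p=2q$ of the sufficiency part of Lemma 4 below. A different normalization, of Tanimoto type, is treated by Gardner et al. (2018).

## 3 Semantics of the parameters

The parameter $q$ fixes the response to a change of units, since $d_{p,q}(\lambda x,\lambda y)=\lambda^{1-q}d_{p,q}(x,y)$ for $\lambda>0$. Thus $q=1$ suits multiplicative noise, $q=1/2$ suits counts, and the limit $q\to0$ gives the Euclidean distance. The parameter $p$ decides how much the larger observation dominates the normalization. Two regions of parameters will appear:

$$\mathcal R_+=\{(p,q):\ 0<q\le1,\ \ \max\{1/2,1-q\}\le p\le\infty\},$$

$$\mathcal R=\{(p,q):\ 0<q\le1,\ \ \max\{2/3,1-q\}\le p\le2\}.$$

The first applies to positive numbers and the second to signed numbers and vectors. A small example shows that signs matter. Give the points $1,-1,2,-2$ the coefficients $1,1,-1,-1$. For the squared Maximum distance the quadratic form equals $6>0$. Hence $d_{\infty,1}^2$ is not c.n.d. on $\mathbb R$, although we shall see that it is c.n.d. on $\mathbb R^+$.

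## 4 Relative similarity on positive numbers

**Theorem 1.** *For $q>0$ and $0<p\le\infty$ the following are equivalent:*

*(a) $(p,q)\in\mathcal R_+$;*

*(b) $d_{p,q}^2$ is c.n.d. on $[0,\infty)$;*

*(c) $\exp(-d_{p,q}^2/\sigma)$ is p.s.d. on $\mathbb R^+$ for at least one $\sigma>0$.*

PROOF. By (F1), (b) implies (c). The first four steps show that (a) implies (b), and the fifth that (c) implies (a). With Section 5 in mind, we treat two kernels on $\mathbb R^+$ together:

$$N_\tau(r,s)=\frac{r^2+s^2-2\tau rs}{m_p(r,s)^{2q}},\qquad \tau\in\{0,1\}. \tag{3}$$

Note that $N_1=d_{p,q}^2$.

*First step.* We pass to logarithmic coordinates, as Belanche et al. do. The Fourier analysis of homogeneous kernels in these coordinates is also used by Fuglede (2005) and by Lifshits and Volkova (2015). With $H=1-q$,

$$N_\tau(e^u,e^v)=e^{H(u+v)}g_\tau(u-v),\qquad g_\tau(h)=\frac{2\cosh h-2\tau}{(2\cosh(ph/2))^{2q/p}}. \tag{4}$$

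For $p=\infty$ the last denominator is $e^{q|h|}$.

**Lemma 1.** *Let $g\in C^2(\mathbb R)$ be real and even, and let $H\in\mathbb R$. The kernel $N(u,v)=e^{H(u+v)}g(u-v)$ is c.n.d. if and only if $\phi=g''-H^2g$ is p.s.d.*

PROOF. We have $K:=-\partial_u\partial_vN=e^{H(u+v)}\phi(u-v)$, which is p.s.d. exactly when $\phi$ is. Suppose $N$ is c.n.d., and let the $c_i$ be arbitrary. Use the coefficients $c_i/\varepsilon$ at $u_i+\varepsilon$ and $-c_i/\varepsilon$ at $u_i$. As $\varepsilon\to0$ we get $\sum c_ic_jK(u_i,u_j)\ge0$.

Conversely, suppose $K$ is p.s.d. and $\sum c_i=0$. Then, for a compactly supported step function $f$,

$$\sum_{i,j}c_ic_jN(u_i,u_j)=-\sum_{i,j}c_ic_j\int_0^{u_i}\!\!\int_0^{u_j}K=-\iint f(u)f(v)K(u,v)\,du\,dv\le0.\qquad\square$$

*Second step.* Let $p<\infty$. We compute the Fourier transform of $\phi_\tau=g_\tau''-H^2g_\tau$. Writing $g_\tau=e^{Hh}G$, we have

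$$\phi_\tau=e^{Hh}(G''+2HG'),\qquad G(h)=(1-2\tau e^{-h}+e^{-2h})(1+e^{-ph})^{-2q/p}. \tag{5}$$

For the moment allow $q$ to be complex. On $h\ge0$, both $G'$ and $G''$ are $O(e^{-\min(1,p)h})$, locally uniformly in $q$. Hence, for $\operatorname{Re}q>\max(0,1-p)$, the even function $\phi_\tau$ is integrable and its Fourier transform is holomorphic in $q$. Put

$$a=\frac1p,\qquad b=\frac qp,\qquad \eta=a-b=\frac Hp,\qquad F(z)=\Gamma(b+z)\Gamma(b-z).$$

For real $q>0$, the substitution $x=e^{ph}$ and Euler's beta integral give

$$\int_{\mathbb R}\frac{e^{pzh}\,dh}{(2\cosh(ph/2))^{2b}}=\frac{F(z)}{p\,\Gamma(2b)},\qquad|\operatorname{Re}z|<b.$$

Fix $t>0$. If $q>1$, this formula applies to $z=it$ and $z=\pm a+it$, and $g_\tau$ decays exponentially together with its derivatives. Two integrations by parts then yield

$$\int_{\mathbb R}\phi_\tau(h)e^{ipth}dh=\frac{p\,(t^2+\eta^2)}{\Gamma(2b)}\,\bigl[2\tau F(it)-F(a+it)-F(a-it)\bigr].$$

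Both sides are holomorphic in the half-strip $\operatorname{Re}q>\max(0,1-p)$, $|\operatorname{Im}q|<pt$, where the gamma functions in the bracket have non-real arguments. So the identity holds throughout the half-strip. For real $q>\max(0,1-p)$ it reads

$$\int_{\mathbb R}\phi_\tau(h)e^{ipth}dh=\frac{2p\,(t^2+\eta^2)\,|\Gamma(b+it)|^2}{\Gamma(2b)}\,(\tau-\operatorname{Re}W), \tag{6}$$

where

$$W=\frac{\Gamma(b+a+it)\,\Gamma(b-a-it)}{|\Gamma(b+it)|^2}.$$

*Third step.* The sign of (6) is settled by the following inequalities.

**Lemma 2.** *Let $t>0$, $0\le\eta<1$, $a>\eta$ and $b=a-\eta$.*

*(i) If $1/2\le a\le3/2$, then $\operatorname{Re}W\le0$.*

*(ii) If $a\le2$, then $\operatorname{Re}W<1$.*

PROOF. Euler's product for the gamma function (Whittaker and Watson (1927, §12.13)) gives $W=\prod_{k\ge0}w_k$, with

$$w_k=\frac{(k+b)^2+t^2}{D_k},\qquad D_k=(k+b)^2-(a+it)^2=(k-\eta-it)(k-\eta+2a+it).$$

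Let $A(x)=\pi/2-\arctan(x/t)$ be the argument of $x+it$. It decreases from $\pi$ to $0$, and $A(x)+A(-x)=\pi$. The factor $w_k$ has argument

$$\theta_k=A(k-\eta)-A(k-\eta+2a)>0,$$

and $\theta_k=O(k^{-2})$. Thus $W=|W|e^{i\theta}$ with $\theta=\sum_k\theta_k$.

Keep $t$ and $\eta$ fixed. The series defines an increasing function $\theta(a)$ for all $a>0$. When $2a$ is an integer it telescopes to $\sum_{k=0}^{2a-1}A(k-\eta)$. Therefore

$$\theta(\tfrac12)=A(-\eta)\ge\frac\pi2,\qquad\theta(\tfrac32)\le A(-1)+A(0)+A(1)=\frac{3\pi}2,\qquad\theta(2)\le\frac{3\pi}2+A(2)<2\pi. \tag{7}$$

This proves (i). Statement (ii) is clear when $\pi/2\le\theta\le3\pi/2$, so two cases remain.

Suppose first that $\theta<\pi/2$. Since $w_k-1=2a(a/2+it)/D_k$, the $k$-th term of the series

$$W-1=\sum_{k\ge0}w_0\cdots w_{k-1}(w_k-1)$$

has argument $A(a/2)+\theta_0+\dots+\theta_k$. This number is smaller than $\pi/2+\theta<\pi$. It is also at least

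$$A(a/2)+\theta_0=A(-\eta)+A(a/2)-A(a+b)>\pi/2.$$

Every term therefore has negative real part, and $\operatorname{Re}W<1$.

Suppose now that $\theta>3\pi/2$. By (7), $a>3/2$ and hence $a-\eta>1/2$. Let $\Lambda(x)=\log|\Gamma(x+it)|$. Then $\Lambda''(x)=\operatorname{Re}\psi'(x+it)$, where $\psi'(z)=\sum_{k\ge0}(z+k)^{-2}$. The reflection formula $\psi'(z)+\psi'(1-z)=\pi^2/\sin^2\pi z$ gives

$$2\operatorname{Re}\psi'(\tfrac12+iy)=\frac{\pi^2}{\cosh^2\pi y}>0.$$

Moreover, $\psi'$ tends to $0$ at infinity in the half-plane $\operatorname{Re}z\ge1/2$. By the minimum principle, $\operatorname{Re}\psi'\ge0$ in that half-plane, so $\Lambda$ is convex on $[1/2,\infty)$. Since $\log|W|=\Lambda(2a-\eta)+\Lambda(-\eta)-2\Lambda(a-\eta)$, we get

$$\partial_a\log|W|=2\Lambda'(2a-\eta)-2\Lambda'(a-\eta)\ge0\qquad(a\ge3/2).$$

As $a$ increases to $2$, the angle $\theta$ increases and stays in $(3\pi/2,2\pi)$, so $\cos\theta$ is positive and increasing. Hence $\operatorname{Re}W=|W|\cos\theta$ increases, and it suffices to treat $a=2$. In that case $b=2-\eta\in(1,2]$ and

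$$W=\frac{(b+it)(b+1+it)}{(b-1-it)(b-2-it)}=1+\frac{(4b-2)(1+it)}{(b-1-it)(b-2-it)}.$$

Consequently

$$\operatorname{Re}W-1=\frac{(4b-2)(b-1)(b-2-2t^2)}{((b-1)^2+t^2)((b-2)^2+t^2)}<0.\qquad\square$$

*Fourth step.* Let $q\le1$ and $1-q<p<\infty$, so that $0\le\eta<1$. A continuous integrable function with non-negative Fourier transform is p.s.d. Hence (6) and Lemmas 1 and 2 show that $N_1$ is c.n.d. if $p\ge1/2$, and that $N_0$ is c.n.d. if $2/3\le p\le2$.

The c.n.d. property survives pointwise limits. We reach the boundary $p=1-q$ by letting $q$ decrease, and $p=\infty$ by letting $p$ grow. Thus, on $\mathbb R^+$,

$$N_1\text{ is c.n.d. for }(p,q)\in\mathcal R_+,\qquad N_0\text{ is c.n.d. for }(p,q)\in\mathcal R. \tag{8}$$

To include the origin, replace it by $\varepsilon>0$ and note that $d_{p,q}(\varepsilon,\varepsilon)=0$, while $d_{p,q}(\varepsilon,y)\to d_{p,q}(0,y)$ as $\varepsilon\to0$ for $y\ne0$. So (a) implies (b).

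*Fifth step.* For the converse we examine $g_\tau$ on the imaginary axis. The last part of the next lemma is Sturm's comparison argument.

**Lemma 3.** *Let $N(u,v)=e^{H(u+v)}g(u-v)$, with $g$ real and even and $H\in\mathbb R$. Suppose that $e^{-N/\sigma}$ is p.s.d. on $\mathbb R$ for some $\sigma>0$.*

*(i) If $H\ne0$, then $N$ is c.n.d.*

*(ii) If $g$ extends holomorphically to $|\operatorname{Im}h|<L$, then the real function $\gamma(y)=g(iy)$ satisfies $\gamma''+H^2\gamma\le0$ on $(-L,L)$.*

*(iii) In the situation of (ii), suppose that $\gamma$ vanishes at both ends of $[y_0,y_0+\ell]\subset(-L,L)$, $\ell>0$, and is negative in between. Then $|H|\ge\pi/\ell$.*

PROOF. (i) Translating all points by $u_0$ multiplies $N$ by $e^{2Hu_0}$. So every bandwidth gives a p.s.d. kernel, and (F1) applies.

(ii) If $H\ne0$, then $\phi=g''-H^2g$ is p.s.d. by Lemma 1, and (F3) gives $0\le\phi(iy)=-\gamma''(y)-H^2\gamma(y)$. If $H=0$, we apply (F3) to $e^{-g/\sigma}$ and obtain $e^{-\gamma(y)/\sigma}=\int e^{-\omega y}d\mu(\omega)$. This is log-convex by Hölder's inequality, so $\gamma''\le0$.

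(iii) Let $S(y)=\sin(\pi(y-y_0)/\ell)$. Integrating by parts over the interval,

$$0\ge\int(\gamma''+H^2\gamma)S=\Bigl(H^2-\frac{\pi^2}{\ell^2}\Bigr)\int\gamma S,$$

and the last integral is negative. $\square$

Now assume (c). If $q>1$, then $N_1$ is c.n.d. by Lemma 3(i), so $d_{p,q}$ obeys the triangle inequality by (F2). But then $d_{p,q}(1,2)\le d_{p,q}(1,R)+d_{p,q}(R,2)\to0$ as $R\to\infty$, which is false. Hence $q\le1$, that is, $0\le H<1$. This settles the case $p=\infty$, so let $p$ be finite.

If $p<H$, then $\phi_1$ is p.s.d. by Lemmas 3(i) and 1, and therefore bounded. However, $p<1$, and (5) gives

$$\phi_1(h)\sim2q(2H-p)e^{(H-p)h}\to\infty\qquad(h\to\infty).$$

Hence $p\ge H=1-q$.

Finally, $\cosh(ph/2)$ has positive real part for $|\operatorname{Im}h|<\pi/p$. So $g_\tau$ is holomorphic in that strip, with

$$\gamma_\tau(y)=g_\tau(iy)=\frac{2\cos y-2\tau}{(2\cos(py/2))^{2q/p}},\qquad|y|<\pi/p. \tag{9}$$

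If $p<1/2$, Lemma 3(iii) applies to $\gamma_1$ on $[0,2\pi]$ and gives $H\ge1/2>p$, a contradiction. Thus $(p,q)\in\mathcal R_+$, and Theorem 1 is proved. $\square$

## 5 Relative similarity on signed numbers and vectors

Beyond the half-line the answer changes once, and then no longer depends on the dimension. The cone $C$ below may be $\mathbb R$, $\mathbb R^n$, the orthant $(\mathbb R^+)^n$ with $n\ge2$, or an infinite-dimensional Hilbert space.

**Theorem 2.** *Let $C$ be a convex cone in a real Hilbert space, not contained in a half-line issuing from the origin. For $q>0$ and $0<p\le\infty$ the following are equivalent:*

*(a) $(p,q)\in\mathcal R$;*

*(b) $d_{p,q}^2$ is c.n.d. on $C$;*

*(c) there is a $\sigma>0$ such that $\exp(-d_{p,q}^2/\sigma)$ is p.s.d. on $\mathbb R^n$ for every $n$.*

*Moreover, if $p>2$, there are no $\alpha,\sigma>0$ for which $\exp(-d_{p,q}^\alpha/\sigma)$ is p.s.d. on every $\mathbb R^n$.*

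PROOF. *First step.* For non-zero $x,y$ we have

$$d_{p,q}^2(x,y)=N_0(\|x\|,\|y\|)-P(x,y),\qquad P(x,y)=\frac{2\langle x,y\rangle}{m_p(\|x\|,\|y\|)^{2q}}. \tag{10}$$

For finite $p$ the kernel $P$ is p.s.d., because

$$P(x,y)=\frac{2}{\Gamma(2q/p)}\int_0^\infty\bigl\langle xe^{-\lambda\|x\|^p},\,ye^{-\lambda\|y\|^p}\bigr\rangle\,\lambda^{2q/p-1}d\lambda .$$

Under (a), statement (8) therefore shows that $d_{p,q}^2$ is c.n.d. on every Hilbert space. The origin is included by the same limit as before. So (a) implies (b) and (c).

*Second step.* We show that the region in (8) is exact for $N_0$ too.

**Lemma 4.** *The kernel $e^{-N_0/\sigma}$ is p.s.d. on $\mathbb R^+$ for some $\sigma>0$ if and only if $(p,q)\in\mathcal R$. If $p>2$, then $\exp(-N_0^\beta/\sigma)$ is not p.s.d. for any $\beta,\sigma>0$.*

PROOF. We begin with the second claim. Suppose that $\exp(-N_0^\beta/\sigma)$ is p.s.d. The kernel $N_0^\beta$ has the form (4), with $\beta H$ and $g_0^\beta$ in place of $H$ and $g_0$.

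If $2<p<\infty$, then $g_0$ has no zeros in $|\operatorname{Im}h|<\pi/p$, so $g_0^\beta$ is holomorphic there. By Lemma 3(ii), the positive function $\gamma_0^\beta$ is concave on $(-\pi/p,\pi/p)$, and hence bounded above. This contradicts (9), which tends to $+\infty$ as $y\to\pi/p$.

If $p=\infty$, the $2\times2$ determinant at the points $e^{\pm h/2}$ gives $g_0(h)^\beta\ge g_0(0)^\beta\cosh(\beta Hh)\ge g_0(0)^\beta$. But $g_0(h)=2e^{-q|h|}\cosh h<g_0(0)$ for small $h\ne0$.

In the first claim, sufficiency follows from (8). Conversely, let $e^{-N_0/\sigma}$ be p.s.d. We have just seen that $p\le2$. On $\mathbb R^+$ we have $e^{-N_1/\sigma}=e^{-N_0/\sigma}e^{P/\sigma}$, a product of p.s.d. kernels. Theorem 1 then gives $q\le1$ and $p\ge1-q$, so $0\le H<1$. If $p<2/3$, Lemma 3(iii) applies to $\gamma_0$ on $[\pi/2,3\pi/2]$ and gives $H\ge1$, a contradiction. $\square$

*Third step.* Assume (b). There are unit vectors $u_k\in C$ and real numbers $\lambda_k$ with

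$$\sum_k\lambda_k=1,\qquad\sum_k\lambda_ku_k=0.$$

Indeed, $C$ contains two distinct unit vectors. If they are opposite, take $\lambda_1=\lambda_2=1/2$. Otherwise add their normalized sum. The three points lie on a circle centred at the origin and are not collinear, so their affine hull contains $0$.

Given $r_i>0$ and $\sum c_i=0$, give the point $r_iu_k$ the coefficient $c_i\lambda_k$. These coefficients sum to zero. The term $P$ in (10) contributes nothing to the quadratic form, so $\sum c_ic_jN_0(r_i,r_j)\le0$. Hence $N_0$ is c.n.d., and (F1) and Lemma 4 give (a).

*Fourth step.* Suppose that $\exp(-d_{p,q}^\alpha/\sigma)$ is p.s.d. on every $\mathbb R^n$. Let $e_1,\dots,e_n$ be the standard basis. For arbitrary $c_i$ and $r_i>0$, give the point $r_ie_k$ the coefficient $c_i/n$. Then

$$\frac1n\sum_{i,j}c_ic_je^{-N_1(r_i,r_j)^{\alpha/2}/\sigma}+\Bigl(1-\frac1n\Bigr)\sum_{i,j}c_ic_je^{-N_0(r_i,r_j)^{\alpha/2}/\sigma}\ge0 .$$

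Letting $n\to\infty$, we find that $\exp(-N_0^{\alpha/2}/\sigma)$ is p.s.d. Lemma 4 now gives the last assertion of the theorem and, for $\alpha=2$, that (c) implies (a). $\square$

## 6 Derived kernels on real vectors

We begin with similarities that need no exponential. Theorem 2 and Proposition 1 of Belanche et al. (2007) concern the case $p=\alpha=1$ of the next result, on $\mathbb R^+$.

**Proposition 1.** *Let $X=[0,\infty)$ and $1/2\le p\le\infty$, or let $X$ be a non-zero real Hilbert space and $2/3\le p\le2$. For $\alpha,\sigma>0$, the kernel $1-d_{p,1}^\alpha/\sigma$ is p.s.d. on $X$ if and only if $\alpha\le2$ and $\sigma\ge1$.*

PROOF. Let $N=d_{p,1}^\alpha$, fix a unit vector $e\in X$, and put $z_k=R^ke$ for $k=1,\dots,m$. As $R\to\infty$, we have $N(x,z_k)\to1$ for each fixed $x$, and $N(z_k,z_l)\to1$ for $k\ne l$.

If $\alpha\le2$, then $N$ is c.n.d. by Theorems 1 and 2 and (F2). Given points $x_i$ and coefficients $c_i$ with sum $S$, add the points $z_k$ with coefficients $-S/m$. Letting $R\to\infty$ gives

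$$\sum_{i,j}c_ic_jN(x_i,x_j)-2S^2+\Bigl(1-\frac1m\Bigr)S^2\le0 .$$

Letting $m\to\infty$, we get $\sum c_ic_jN(x_i,x_j)\le S^2$. So $1-N/\sigma$ is p.s.d. for $\sigma\ge1$.

Conversely, let $1-N/\sigma$ be p.s.d. Unit coefficients at the $z_k$ give $m^2-m(m-1)/\sigma\ge0$ for all $m$, so $\sigma\ge1$. Also $N$ is c.n.d., so $\sqrt N$ obeys the triangle inequality. Dividing the segment from $e$ to $2e$ into $m$ equal parts gives $0<\sqrt{N(e,2e)}\le m^{1-\alpha/2}$ for all $m$. This forces $\alpha\le2$. $\square$

We next combine features of different kinds. Theorem 4 of Belanche et al. (2007) is contained in the case $\alpha_j=1$ of the following statement.

**Theorem 3.** *For $j=1,\dots,n$, let $d_j$ be one of the following distances:*

*(i) $d_{p_j,q_j}$ on $[0,\infty)$, with $(p_j,q_j)\in\mathcal R_+$;*

*(ii) $d_{p_j,q_j}$ on $\mathbb R^{n_j}$, $n_j\ge1$, with $(p_j,q_j)\in\mathcal R$;*

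*(iii) the truncated Euclidean distance $\min\{1,|x-y|\}$ on $\mathbb R$.*

*Given exponents $\alpha_j>0$, the kernel*

$$k(\mathbf x,\mathbf y)=\exp\Bigl(-\sum_{j=1}^n\frac{d_j(x_j,y_j)^{\alpha_j}}{\sigma_j}\Bigr)$$

*is p.s.d. for all $\sigma_1,\dots,\sigma_n>0$ if and only if $\alpha_j\le2$ in cases (i) and (ii), and $\alpha_j\le1$ in case (iii). Its matrices at distinct points are then non-singular.*

PROOF. By (F1), varying one feature at a time, $k$ is p.s.d. for all bandwidths exactly when every $d_j^{\alpha_j}$ is c.n.d. In cases (i) and (ii), this holds for $\alpha_j\le2$ by Theorems 1 and 2 and (F2). It fails for $\alpha_j>2$ by the subdivision argument above, which works for every $q>0$.

Case (iii) is known, and we include it for completeness. The kernel $1-d_j$ is p.s.d. by Theorem 1 of Belanche et al. (2007), so (F2) covers $\alpha_j\le1$. Conversely, if $d_j^\alpha$ is c.n.d., the argument of Proposition 1 with $z_k=kR$ shows that $\max\{0,1-|h|^\alpha\}$ is p.s.d. Its Fourier transform at $2\pi$ is $\frac\alpha\pi\int_0^1h^{\alpha-1}\sin(2\pi h)\,dh$, which is negative for $\alpha>1$ (cf. Kuttner (1944)).

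Finally, (F2) gives $k(\mathbf x,\mathbf y)=\exp(-\|\Phi(\mathbf x)-\Phi(\mathbf y)\|^2)$, and $\Phi$ is injective because each $d_j$ separates points. Gaussian matrices at distinct points of a Euclidean space are non-singular. $\square$

Theorem 2 also applies to other ways of measuring size. Write $\|x\|_\kappa=(\sum_j|x_j|^\kappa)^{1/\kappa}$.

**Proposition 2.** *Let $0<\kappa\le2$, and let $\delta$ be defined by (1) with $\|\cdot\|_\kappa$ in place of $\|\cdot\|$. Then $\delta^\kappa$ is c.n.d. on every $\mathbb R^n$ if and only if $(2p/\kappa,q)\in\mathcal R$.*

PROOF. By (F2), the kernel $\sum_j|x_j-y_j|^\kappa$ is c.n.d., so it equals $\|\Phi(x)-\Phi(y)\|^2$ for a map with $\Phi(0)=0$. Then

$$\delta(x,y)^\kappa=d_{2p/\kappa,\,q}(\Phi(x),\Phi(y))^2,$$

and Theorem 2 gives sufficiency.

For necessity, let $\sum c_i=0$ and $r_i>0$, and give the point $r_i^{2/\kappa}e_k$ the coefficient $c_i/n$. For points on different axes, $\delta^\kappa$ equals $N_0(r_i,r_j)$ with parameters $(2p/\kappa,q)$. The remaining terms contribute $O(1/n)$. So this $N_0$ is c.n.d., and Lemma 4 applies. $\square$

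For $\kappa=q=1$ the exact range is $1/3\le p\le1$. Its endpoint $p=1$ is the Bray–Curtis dissimilarity. The same device decides which of Hästö's metrics give kernels in all dimensions when used at the first power.

**Proposition 3.** *Let $(p,q)$ satisfy (2). Then $d_{p,q}$ is c.n.d. on $[0,\infty)$. It is c.n.d. on every $\mathbb R^n$ if and only if $p\le2$.*

PROOF. If $p\le1$, then (2) implies $(2p,q)\in\mathcal R$. By (F2), $\|x-y\|=\|\Phi(x)-\Phi(y)\|^2$ with $\Phi(0)=0$. So $d_{p,q}(x,y)=d_{2p,q}(\Phi(x),\Phi(y))^2$ is c.n.d. by Theorem 2.

If $p\ge1$, then $(p,q)$ lies in $\mathcal R_+$, and in $\mathcal R$ when $p\le2$. Theorems 1 and 2 and (F2) give the positive claims. The failure for $p>2$ follows from (F1) and the last assertion of Theorem 2. $\square$

## 7 Conclusions

We have found all relative distances, with $q>0$ and $0<p\le\infty$, whose Gaussian kernel is p.s.d. at every bandwidth. The parameters form the region $\mathcal R_+$ for positive numbers and the smaller region $\mathcal R$ for signed numbers and vectors. Both are strictly smaller than the region where the distance is a metric. Within them, $p$, $q$, the bandwidths and the exponents in $(0,2]$ can all be learned from data without losing the p.s.d. property.

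Two questions are left open. For $q=1$ and a fixed dimension, we have not excluded that some bandwidths work on $\mathbb R^n$ for parameters in $\mathcal R_+\setminus\mathcal R$. For exponents below $2$, we have not determined the full range of admissible parameters.

## References

BARDINA, X. and ES-SEBAIY, K. (2011): An extension of bifractional Brownian motion. *Commun. Stoch. Anal.*, 5, 333–340.

BELANCHE, L., VÁZQUEZ, J.L. and VÁZQUEZ, M. (2007): Distance-based kernels for real-valued data. In: *Data Analysis, Machine Learning and Applications*, Springer, 3–10.

BERG, C., CHRISTENSEN, J.P.R. and RESSEL, P. (1984): *Harmonic Analysis on Semigroups*, Springer.

BHATIA, R. and SANO, T. (2009): Loewner matrices and operator convexity. *Math. Ann.*, 344, 703–716.

FUGLEDE, B. (2005): Spirals in Hilbert space: with an application in information theory. *Expo. Math.*, 23, 23–45.

GARDNER, A., DUNCAN, C.A., KANNO, J. and SELMIC, R.R. (2018): On the definiteness of Earth Mover's Distance and its relation to set intersection. *IEEE Trans. on Cybernetics*, 48; arXiv:1510.02833.

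HÄSTÖ, P.A. (2002): A new weighted metric: the relative metric I. *J. Math. Anal. Appl.*, 274, 38–58.

HEIN, M. and BOUSQUET, O. (2005): Hilbertian metrics and positive definite kernels on probability measures. In: *Proc. AISTATS 2005*.

HOUDRÉ, C. and VILLA, J. (2003): An example of infinite dimensional quasi-helix. *Contemp. Math.*, 336, 195–201.

KUTTNER, B. (1944): On the Riesz means of a Fourier series (II). *J. London Math. Soc.*, 19, 77–84.

LI, R.-C. (1998): Relative perturbation theory I: eigenvalue and singular value variations. *SIAM J. Matrix Anal. Appl.*, 19, 956–982.

LIFSHITS, M. and VOLKOVA, K. (2015): Bifractional Brownian motion: existence and border cases. *ESAIM Probab. Stat.*, 19, 766–781.

LUKACS, E. (1970): *Characteristic Functions*, 2nd ed., Griffin.

SCHOENBERG, I.J. (1938): Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 522–536.

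WHITTAKER, E.T. and WATSON, G.N. (1927): *A Course of Modern Analysis*, 4th ed., Cambridge University Press.
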